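# Unavoidable Discoveries in Large Scale Correlation Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation screening discovers a variable when its sample correlation with some other variable exceeds a threshold in magnitude. Hero and Rajaratnam showed that the number of discoveries undergoes a phase transition whose location depends on the joint distribution. We ask how far this transition can be lowered by choosing the joint distribution of the $p$ variables, when the $n$ samples are independent and identically distributed.

For uniformly square integrable marginals and $\log p=o(n)$, it cannot be lowered at all to first order. Under arbitrary dependency, every threshold below $(1-\epsilon)\sqrt{2\log p/n}$ discovers almost all variables, and the constant is attained. Up to a constant factor, no assumption on the distribution is needed to force a discovery. Once $p$ exceeds a fixed power of $n$, every $p$-variate population produces a sample correlation of order at least $\min\{1,\sqrt{\log p/n}\}$. This removes the logarithmic loss in Alon's bound for deterministic matrices, where such a loss is unavoidable.

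## 1. Introduction

Suppose that $p$ variables are measured on $n$ independent subjects, and that a variable is retained when one of its sample correlations exceeds $\rho$ in magnitude. This is the auto-correlation screen of Hero and Rajaratnam [9]. For independent normal variables and large $n$, the fraction retained jumps from zero to one as $\rho$ decreases through
$$\rho_*=\sqrt{2\log p/n}.$$

Hero and Rajaratnam also found a minimal property. Among i.i.d. U-scores, uniformly distributed ones give the smallest limiting mean number of discoveries. Dependent scores, however, can repel one another. There are populations whose largest sample correlation is smaller than that of independent variables by a factor $\sqrt2$. Designed data matrices do better by an unbounded factor.

This leads to a question that does not seem to have been asked: *over all populations, how few discoveries can an i.i.d. sample produce?*

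We give two answers. The first is exact to leading order. If the standardized marginals are uniformly square integrable, then at most $\exp\{(1+o(1))n\rho^2/2\}$ variables have a non-negligible chance of escaping the screen. Nothing is assumed about their dependency. Hence $\rho_*$ is the least possible location of the phase transition, and also the least possible size of the largest sample correlation.

The second answer is non-asymptotic and distribution free. If the screen has a fixed positive probability of discovering nothing, then $\log p\le C\max\{n\rho^2,\log n\}$. The population may be discrete, sparse or heavy tailed, and it may be tailored to $n$. Equivalently, for $p$ above a fixed power of $n$, no random matrix with i.i.d. rows has correlations of smaller order than a Gaussian matrix.

Earlier results on the largest sample correlation prescribe the dependency. For independent or banded variables it is asymptotic to $2\sqrt{\log p/n}$ under suitable moment conditions, with pairs inside the band excluded [4, 10, 15]. Structured normal populations are treated in [7, 11], and screening under sparsity conditions in [17]. The spurious correlation results of [8, 18] allow dependent variables, but correlate them with a response that is independent of all of them. An arbitrary population need not contain such a variable.

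The closest result we know that applies to every population is the deterministic bound of Alon [1]:
$$\log p\le Cn\rho^2\log(1/\rho),\qquad p^{-1/2}\le\rho<1/2. \tag{1.1}$$
It holds for any $p$ unit vectors in $\mathbb R^n$ with inner products at most $\rho$ in magnitude. For polynomial $p$ it allows all correlations to be $O(n^{-1/2})$, and such matrices exist. Our bounds therefore cannot follow from a packing inequality.

Section 2 fixes notation, and Section 3 states the two lower bounds. Section 4 shows that they are attained and examines their hypotheses. The proofs are in the Supplemental Materials.

## 2. Preliminaries

A population is a probability space $(\Omega,P)$ carrying real random variables $X_1,\dots,X_p$. A sample consists of independent draws $\omega_1,\dots,\omega_n$ from $P$, and $\Pr$ denotes probability over the sample. The $j$-th column of the data matrix is $(X_j(\omega_k))_{k\le n}$.

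A nonconstant column $x$ has Z-score $(x-\bar x\mathbf 1)/\|x-\bar x\mathbf 1\|$. The sample correlation $r_{ij}$ is the inner product of two Z-scores. The U-scores of [9] are isometric images of these vectors.

**Discoveries.** Variable $i$ *escapes* the screen if its column is nonconstant and $|r_{ij}|\le\rho$ for every other nonconstant column $j$. Otherwise it is discovered, and $N$ denotes the number of discoveries. The convention about constant columns is irrelevant when the marginals have no atoms.

**The null threshold.** For independent normal variables,
$$E[N]/p=1-(1-P_0(\rho,n))^{p-1},$$
where $P_0$ is the spherical cap probability of [9]. When $p\to\infty$ and $\log p=o(n)$, this expression has its transition at $(1+o(1))\rho_*$. The critical value $\rho_c$ of [9] is asymptotic to $\rho_*$ if also $\log p/\log n\to\infty$.

**Uniform square integrability.** In asymptotic statements, $p$, $\rho$ and the population may depend on $n$. The populations are *uniformly square integrable* if the variables can be standardized to mean zero and variance one, and then
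$$\tau(B):=\sup_{n,j}\big(E[X_j^2;\,|X_j|>B]\big)^{1/2}\longrightarrow0\quad\text{as }B\to\infty. \tag{2.1}$$
This condition concerns only the marginals. It holds, for example, when all variables share one fixed nondegenerate law with finite variance.

## 3. Correlation screening in arbitrary populations

### 3.1 Discoveries under finite variance

**Proposition 1.** *Assume (2.1), and let $\rho\to0$ and $n\rho^2\to\infty$. For fixed $\delta>0$, let $Q_\delta$ be the set of variables that escape the screen with probability at least $\delta$. Then*
$$|Q_\delta|\le\exp\{(1+o(1))\,n\rho^2/2\}. \tag{3.1}$$
*In particular, if $p\to\infty$, $\log p=o(n)$ and $\rho\le(1-\epsilon)\rho_*$ for a fixed $\epsilon\in(0,1)$, then $E[N]/p\to1$.*

The bound (3.1) does not involve $p$. It limits the number of variables that a sample of size $n$ can keep apart.

The proposition also applies to persistent-correlation screening over a fixed number of treatments. If each treatment satisfies the hypotheses of its last assertion, almost all variables are persistent discoveries. The treatments need not be independent.

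### 3.2 Discoveries without moment conditions

**Proposition 2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $n\ge3$ and $0<\rho\le1/2$, and let the population be any distribution on $\mathbb R^p$. If $\Pr(N=0)\ge\delta$, then*
$$\log p\le C_\delta\max\{n\rho^2,\ \log n\}. \tag{3.2}$$

Thus, when $p>n^{C_\delta}$, every population with atomless marginals satisfies
$$\Pr\left(\max_{i\ne j}|r_{ij}|>\min\left\{\frac12,\sqrt{\frac{\log p}{2C_\delta n}}\right\}\right)>1-\delta .$$

The proposition also bounds the mean number of discoveries. Split the variables into groups of size $p_0=1+\lfloor\exp(C_{1/2}\max\{n\rho^2,\log n\})\rfloor$. Applying (3.2) to each group gives $E[N]\ge\frac12\lfloor p/p_0\rfloor$.

The difficult populations for Prop. 2 are those whose variables are concentrated on events of probability about $\rho$ or somewhat less. Many products $X_iX_j$ can then coincide even though all population correlations are small. The proof shows that enough such coincidences force many variables to be large at the same sample points.

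## 4. Correlation screening with designed dependency

### 4.1 An extremal population

Let $d$ be the least integer with $2^d>p$, and let $\xi_1,\dots,\xi_d$ be independent random signs. A *Walsh population* consists of $p$ of the variables $X_S=\prod_{l\in S}\xi_l$ with $S\ne\emptyset$.

**Proposition 3.** *For a Walsh population,*
$$\Pr(N>0)\le4p\exp\left\{-\frac{n\rho^2}{2(1+\rho)^2}\right\}.$$

This is the classical estimate for random linear codes [3], included to show sharpness. It shows that the term $n\rho^2$ in (3.2) has the right order and that the constant $1/2$ in (3.1) is exact.

When $p\to\infty$ and $\log p=o(n)$, a Walsh population has no discoveries at $(1+\epsilon)\rho_*$ with probability tending to one. At $(1-\epsilon)\rho_*$, every population satisfying (2.1) has almost all of its variables discovered.

### 4.2 The role of the hypotheses

The samples must be independent. Let $n$ be a power of two, index the rows by $x\in\mathbb F_n$, and fix $K$. Take the columns $(-1)^{\operatorname{Tr}g(x)}$, where $g$ ranges over the nonzero linear combinations of $x,x^3,\dots,x^{2K-1}$. There are $n^K-1$ columns. The sum of any column, or of a product of two distinct columns, is at most $(2K-2)\sqrt n$ in magnitude [5]. All sample correlations are therefore $O(n^{-1/2})$, and this remains true when the rows are randomly permuted.

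Some restriction is also needed when $p$ is small. Let $X_1,\dots,X_p$ indicate the cells of an equiprobable partition, with $p=\lfloor n^{3/4}\rfloor$. With probability tending to one, all sample correlations equal $-(1+o(1))/p=o(\rho_*)$. So neither condition (2.1) in Prop. 1 nor the term $\log n$ in Prop. 2 can simply be deleted.

## 5. Conclusions

Under uniform square integrability, no dependency among the variables lowers the phase transition of correlation screening to first order. Without any moment condition, the largest sample correlation has at least the same order once $p$ exceeds a fixed power of $n$. We have not determined the best constant in this distribution-free bound. In particular, it remains open whether $(1-o(1))\rho_*$ is a lower bound for every population when $\log n\ll\log p\ll n$.

# Supplemental Materials

## A. Proofs of Propositions

Several ingredients have antecedents. The coupling in A.2 is a discrete form of the innovations construction [12]. Lemma 2 is a Sudakov-type minoration [16], proved with the exponential weights potential [6]. Counting columns by their largest entries is an idea used in [13]. Lemma 3 is in the spirit of the spread lemma and the selector process theorem [2, 14]. None of these results is invoked below.

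### A.1 Definitions and fundamental lemma

Put $\mu=nP$, so that $E\sum_kt(\omega_k)=\int t\,d\mu$. We may assume that $P$ is nonatomic, by attaching an independent uniform variable to each observation.

Let $\varphi(x)=e^x-1-x$. Then $\varphi(x)\ge\frac13\min(1,x^2)$ for all $x$, and $\varphi(x)\ge e^x/4$ for $x\ge1$.

The first lemma is the usual Plotkin bound.

**Lemma 1.** *Let $\kappa>0$, and let $z_j$, $j\in Q$, be vectors in a Hilbert space with $\|z_j\|^2\le2$ and $\langle z_i,z_j\rangle\le\kappa$ for $i\ne j$. If a unit vector $e$ has $\langle z_j,e\rangle\ge\sqrt{2\kappa}$ for all $j$, then $|Q|\le2/\kappa$.*

*Proof.* We have $2\kappa|Q|^2\le\|\sum z_j\|^2\le2|Q|+\kappa|Q|^2$. ∎

**Lemma 2.** *For $\delta\in(0,1)$ there is $C_0=C_0(\delta)\ge1$ with the following property. Let $u>0$, $\beta\ge1/u$ and $\nu\ge1$. Let $(t_j)_{j\in T}$ be a finite family of functions with*
$$|t_j|\le u,\qquad\Big|\int t_j\,d\mu\Big|\le u,\qquad\int t_j^2\,d\mu\le u^2 .$$
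*Suppose that, with probability at least $\delta/2$, at most $\nu$ of the sums $\sum_kt_j(\omega_k)$ exceed $u$. If $|T|\ge\nu e^{C_0\beta u}$, there is a probability vector $\pi$ on $T$ such that, with $\bar t=\sum_j\pi_jt_j$,*
$$\max_j\pi_j\le\frac{e^{C_0\beta u}}{|T|},\qquad\int\min\Big\{1,\sum_j\pi_j\varphi\big(\beta(t_j-\bar t)\big)\Big\}\,d\mu\le C_0\beta u. \tag{A.1}$$

*Proof.* We may take $\nu$ to be an integer. Choose $R_0\ge4$ with $3/(R_0-2)^2\le\delta/4$, and put $R=R_0u$.

Let $S_j(k)$ be the partial sum $\sum_{l\le k}t_j(\omega_l)$, stopped when it first exceeds $R$. Then $S_j(k)\le2R$. Define
$$Z_k=|T|^{-1}\sum_je^{\beta S_j(k)}\le e^{2\beta R}.$$
Let $w_k$ be the share of $Z_{k-1}$ contributed by indices that have not yet stopped. Let $\pi^k$ be their normalized weights, chosen arbitrarily if $w_k=0$. Put
$$\bar t^k=\sum_j\pi^k_jt_j,\qquad\Lambda_k=\log\Big(1+\sum_j\pi^k_j\varphi\big(\beta(t_j-\bar t^k)\big)\Big)\ge0 .$$
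By concavity of the logarithm,
$$\log Z_k-\log Z_{k-1}\ge w_k\big(\beta\bar t^k(\omega_k)+\Lambda_k(\omega_k)\big). \tag{A.2}$$

The process $U_k=\sum_{l\le k}w_l\bar t^l(\omega_l)$ has total drift at most $u$ in magnitude and martingale variance at most $u^2$. Doob's inequality gives $\Pr(\min_kU_k<-R)\le(R_0-1)^{-2}$.

Now consider the first $2\nu$ indices to stop, breaking ties by index. Given the past at its stopping time, each has full unstopped sum at most $u$ with probability at most $(R_0-2)^{-2}$, by Chebyshev's inequality. The probability that at least $\nu$ of them do so is at most $2(R_0-2)^{-2}$.

It follows that the event
$$\mathcal G=\{\text{fewer than }2\nu\text{ indices stop, and }\min_kU_k\ge-R\}$$
has probability at least $\delta/4$.

On $\mathcal G$, (A.2) gives $Z_k\ge e^{-\beta R}$ for all $k$, so every index has share at most $e^{3\beta R}/|T|$. For large $C_0$ we have $|T|\ge4\nu e^{3\beta R}$. Hence, on $\mathcal G$,
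$$w_k\ge\tfrac12,\qquad\max_j\pi_j^k\le2e^{3\beta R}/|T|,\qquad\sum_k\Lambda_k(\omega_k)\le6\beta R .$$

Let $Y_k=\min\{1,\Lambda_k(\omega_k)\}$, and let $y_k$ be its conditional mean given the past. Since $0\le Y_k\le1$, the process $\exp\sum_{l\le k}(y_l/2-Y_l)$ is a supermartingale. So some outcome in $\mathcal G$ satisfies
$$\sum_ky_k\le12\beta R+2\log(8/\delta).$$
For this outcome, choose $k$ minimizing $y_k$ and set $\pi=\pi^k$. We have $ny_k=\int\min(1,\Lambda_k)\,d\mu$, and $\min\{1,\log(1+z)\}\ge\frac12\min(1,z)$ for $z\ge0$. Since $\beta u\ge1$, (A.1) follows. ∎

### A.2 Proof of Prop. 1

Standardize the variables. Norms and inner products in this subsection are those of $L^2(P)$. Suppose that, along a subsequence, $Q=Q_\delta$ satisfies $\log|Q|\ge\lambda^2n\rho^2/2$ for a fixed $\lambda>1$.

By (2.1) the products $X_iX_j$ are uniformly integrable. The weak law therefore gives $r_{ij}-EX_iX_j\to0$ in probability, uniformly in $i,j$. By the definition of $Q$,
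$$\gamma:=\max_{i\ne j\in Q}|EX_iX_j|\to0 .$$
Choose $B'\to\infty$ so slowly that
$$B'^6\max\{\rho,\ \gamma,\ (n\rho^2)^{-1},\ \tau((n\rho)^{1/8})\}\to0 .$$
Then choose $B\le B'$ with $B\to\infty$ and $B^2\tau(B')\to0$.

**Step 1: a nearly orthogonal family.** Put $\phi_j=X_j1\{|X_j|\le B\}$ and $\psi_j=X_j1\{|X_j|\le B'\}$. Jensen's inequality gives
$$|Q|^{-2}\sum_{i,j\in Q}E\phi_i^2\phi_j^2=E\Big(|Q|^{-1}\sum_{j\in Q}\phi_j^2\Big)^2\ge1-o(1).$$
Each term $E\phi_i^2\phi_j^2$ is at most $B^2$. So there is $i\in Q$ for which a fraction at least $B^{-3}$ of the $j\in Q$ satisfy
$$v_j:=E\phi_i^2\psi_j^2\ge1-o(1).$$
Fix this $i$.

For each $j$ we have $\|\phi_i^2X_j\|\le B^2$. Apply Lemma 1 to the variables $X_{j'}$ with suitable signs, taking $\kappa=B^{-6}/2\ge\gamma$. It shows that at most $4B^6$ indices $j'\in Q$ have $|E\phi_i^2X_jX_{j'}|>1/B$.

Greedy selection now gives $T\subset Q\setminus\{i\}$ that contains no such pair, has $v_j\ge1-o(1)$ throughout, and satisfies
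$$\log|T|\ge(\lambda^2-o(1))\,n\rho^2/2. \tag{A.3}$$

Define $e_j=(\phi_i\psi_j-E\phi_i\psi_j)/v_j$. We have $E\phi_i\psi_j=o(1)$. Replacing either of $X_j,X_{j'}$ by its truncation at $B'$ changes $E\phi_i^2X_jX_{j'}$ by at most $B^2\tau(B')$. Therefore, uniformly over $j,j'\in T$,
$$\begin{gathered}Ee_j=0,\qquad\|e_j\|_\infty\le3B'^2,\qquad\|e_j\|\le1+o(1),\\ \langle e_j,e_{j'}\rangle=o(1)\ \ (j\ne j'),\qquad E[X_iX_je_{j'}]=1\{j=j'\}+o(1).\end{gathered} \tag{A.4}$$

**Step 2: a tilted sample that is still i.i.d.** Fix $1<\theta<\lambda$ and an integer $m$ with $2^m\delta>1$, and put $\beta=\theta\rho$. Let $\mathbf J=(J_1,\dots,J_m)$ be uniform on $T^m$. For $\xi\in\{-1,1\}^m$, put $h=\beta\sum_l\xi_le_{J_l}$.

Generate $\omega_1,\dots,\omega_n$ successively, and write $\mathcal F_k=\sigma(\omega_1,\dots,\omega_k)$. Given $\mathbf J$ and $\mathcal F_{k-1}$, draw $\omega_k$ from $(1+H_k)P$, where
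$$H_k(\cdot)=h(\cdot)-E[h(\cdot)\mid\mathcal F_{k-1}].$$
This is a probability law, because $\int H_k\,dP=0$ and $\|H_k\|_\infty\le\eta:=6m\beta B'^2\to0$.

Averaging over $\mathbf J$ shows that the law of $\omega_k$ given $\mathcal F_{k-1}$ is $P$. The resulting sample, denoted $\omega^\xi$, is therefore exactly i.i.d. with law $P$.

**Step 3: the sample does not identify the indices.** Fix $l$, and let
$$q_k(j)=\Pr(J_l=j\mid\mathbf J_{-l},\mathcal F_k),$$
where $\mathbf J_{-l}$ omits $J_l$. We claim that
$$\max_{k\le n}\max_jq_k(j)\to0\quad\text{in probability}. \tag{A.5}$$

Take any $\epsilon>0$ with $(1+\sqrt\epsilon)\theta<\lambda$, and let $\zeta$ be the first $k$ with $\max_jq_k(j)>\epsilon$. Put $G_k=E[H_k\mid\mathbf J_{-l},\mathcal F_{k-1}]$. For $k\le\zeta$, (A.4) gives
$$\|H_k-G_k\|=\beta\Big\|e_{J_l}-\sum_jq_{k-1}(j)e_j\Big\|\le\beta(1+\sqrt\epsilon+o(1)).$$

By Bayes' formula,
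$$\frac{q_k(J_l)}{q_{k-1}(J_l)}=\frac{1+H_k(\omega_k)}{1+G_k(\omega_k)}.$$
Given $\mathbf J$ and $\mathcal F_{k-1}$, the logarithm of this ratio has mean $(\frac12+O(\eta))\|H_k-G_k\|^2$ and variance $O(\beta^2)$. Summing to time $\zeta\wedge n$ gives
$$\log\big(|T|\,q_{\zeta\wedge n}(J_l)\big)\le\tfrac12(1+\sqrt\epsilon)^2n\beta^2+o_P(n\beta^2).$$
By (A.3), $q_{\zeta\wedge n}(J_l)\to0$ in probability. On the other hand, the definition of $q_k$ gives
$$\Pr\big(\zeta\le n,\ q_\zeta(J_l)>\epsilon\big)\ge\epsilon\Pr(\zeta\le n).$$
This proves (A.5).

**Step 4: comparing the signs.** Let $\omega'$ be an i.i.d. sample independent of $\mathbf J$. Construct all $2^m$ samples $\omega^\xi$ from the same pair $(\mathbf J,\omega')$, coupling each $\omega^\xi_k$ maximally with $\omega'_k$ given the past.

Let $g=X_iX_{J_l}$. The conditional mean of $g(\omega_k^\xi)-g(\omega'_k)$ is $\int gH_k\,dP$. The indices $J_1,\dots,J_m$ are distinct with probability tending to one. Also, (A.5) and Jensen's inequality give $E\max_j\Pr(J_{l'}=j\mid\mathcal F_k)\to0$, uniformly in $k$ and $l'$. By (A.4), the conditional means therefore sum to $\xi_ln\beta+o_P(n\rho)$.

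To control the martingale remainder, split $g$ at $|g|=(n\rho)^{1/4}$. The bounded part has total variance at most $4n\eta(n\rho)^{1/2}=o((n\rho)^2)$. The other part has $L^1$ norm at most $4n\eta\,\tau((n\rho)^{1/8})=o(n\rho)$. Hence
$$\frac1n\sum_kg(\omega_k^\xi)=\frac1n\sum_kg(\omega_k')+\xi_l\theta\rho+o_P(\rho). \tag{A.6}$$

The coupling changes the sample first and second moments of $X_{J_l}$ by at most $\eta$ in $L^1$. Thus, in $\omega^\xi$, the sample variances of $X_i$ and $X_{J_l}$ tend to one. The product of their sample means is $O_P(n^{-1/2})=o_P(\rho)$.

Consequently, when $i$ escapes the screen in $\omega^\xi$, the left side of (A.6) has magnitude at most $(1+o_P(1))\rho$. If $\xi_l\ne\xi'_l$, the left sides for $\xi$ and $\xi'$ differ by $(2\theta+o_P(1))\rho$, and $\theta>1$.

The $2^m$ events that $i$ escapes in $\omega^\xi$ are therefore asymptotically disjoint. Each has probability at least $\delta$, which contradicts $2^m\delta>1$. This proves (3.1).

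Finally, $E[p-N]\le\delta p+|Q_\delta|$. At $\rho=(1-\epsilon)\rho_*$, (3.1) gives $|Q_\delta|=o(p)$. Let $\delta\downarrow0$, and note that $N$ is nonincreasing in $\rho$. ∎

### A.3 Proof of Prop. 2

If $N=0$, the Z-scores are at mutual distance at least one, so $p\le3^n$. Increase $\rho$ if necessary so that
$$L:=n\rho^2\ge\log n.$$
The bound $p\le3^n$ settles the case $\rho\ge\rho_0$ for any fixed $\rho_0>0$. We may therefore assume $\rho\le\rho_0$. Put $\ell=\log(1/\rho)$, and note that $L\ge2\ell$.

Suppose, for a contradiction, that $\Pr(N=0)\ge\delta$ and $p\ge e^{C_*L}$. Discarding variables, we may take $p=\lceil e^{C_*L}\rceil$.

Below, $C$ and $c$ denote positive constants depending only on $\delta$. The constant $C_*$ is chosen after them, and $\rho_0$ is chosen last.

**Step 1: few columns have large entries.** Put $d=\lceil L/\ell\rceil$ and $b^2=256\rho/d$. Call a nonconstant column *spiky* if the $d$ largest squared entries of its Z-score sum to more than $8\rho$. Let $\mathcal X$ be the set of spiky columns.

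The unit sphere of $\mathbb R^d$ has a subset of size at most $3^d$ such that every unit vector has inner product at least $1/2$ with some member. So on $\{N=0\}$, Lemma 1 gives
$$|\mathcal X|\le\binom nd3^d\cdot\frac2\rho\le e^{7L}.$$
Consequently the set $T_0=\{j:\Pr(N=0,\ j\in\mathcal X)\le\delta/8\}$ has at least $p/2$ elements.

Let $x$ be a nonconstant column that is not spiky, and put $\sigma_x=\|x-\bar x\mathbf 1\|$. We claim that every set $D$ of at most $4/b^2$ coordinates satisfies
$$\sigma_x^2\le2\|x_{D^c}\|^2. \tag{A.7}$$
Indeed, $|D|\le n/2$, and
$$\|(x-\bar x\mathbf 1)_D\|^2\le\lceil|D|/d\rceil\,8\rho\,\sigma_x^2\le\sigma_x^2/4 .$$
If $x^*$ is the mean of $x$ over $D^c$, Cauchy–Schwarz then gives $|D^c|(x^*-\bar x)^2\le\sigma_x^2/4$. The remaining part of $\sigma_x^2$ is $\|(x-x^*\mathbf 1)_{D^c}\|^2\le\|x_{D^c}\|^2$. This proves (A.7).

Let $y$ be $x$ clipped to $[-b,b]$, and suppose $\|y\|^2\le4$. Then $D=\{k:|x_k|>b\}$ has at most $4/b^2$ elements. The preceding estimates give $\sigma_x^2\le8$ and $|\bar x|\le5/\sqrt n\le b/2$.

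On $D$ we have $(x_k-\bar x)^2\ge x_k^2/4>64\rho/d$. Since $x$ is not spiky, this forces
$$|D|<d,\qquad\|x_D\|^2\le256\rho,\qquad|\bar x-\bar y|\le16\rho/\sqrt n .$$

For two such columns $x,x'$, each of $x,x',y,y'$ has squared norm at most $512\rho$ on $D\cup D'$. Clipping changes nothing outside this set. So if the sample correlation of $x$ and $x'$ is at most $\rho$ in magnitude, then
$$|\langle y-\bar y\mathbf 1,\ y'-\bar y'\mathbf 1\rangle|\le C\rho. \tag{A.8}$$

**Step 2: reduction to bounded variables.** Translate each $X_j$, $j\in T_0$, to have median zero. Then $\mu(X_j\ne0)>2/b^2$. Otherwise, by Chebyshev's inequality, the column would have at most $4/b^2$ nonzero entries with probability at least $1-\delta/2$. By (A.7) it would then be constant or spiky, contrary to $j\in T_0$.

Let $Y_j$ be $X_j$ clipped to $[-b,b]$. Since zero is a median, $EY_j^2\le2\operatorname{Var}Y_j$. By continuity we can rescale $X_j$ so that $n\operatorname{Var}Y_j=1$. Put
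$$f_j=Y_j-EY_j,\qquad S_{ij}=\sum_kf_i(\omega_k)f_j(\omega_k).$$

By Bernstein's inequality, the conditions
$$\sum_kY_j(\omega_k)^2\le4,\qquad S_{jj}\le2,\qquad\Big(\sum_kf_j(\omega_k)\Big)^2\le n\rho$$
fail for a given $j$ with probability at most $4e^{-cL/(\rho\ell)}$. Let $\mathcal E$ be the event that $N=0$ and that these conditions hold for all $j\in T_0$. For small $\rho_0$, a union bound gives
$$\Pr(\mathcal E)\ge3\delta/4,\qquad\Pr(\mathcal E,\ i,j\notin\mathcal X)\ge\delta/2\quad(i,j\in T_0).$$
On the latter event, (A.8) gives $|S_{ij}|\le C\rho$ for $i\ne j$.

The summands of $S_{ij}$ are i.i.d. and bounded by $C\rho$. The Berry–Esseen theorem therefore gives $\delta/2\le C\rho/\sqrt{\operatorname{Var}S_{ij}}$ when the variance is nonzero. Chebyshev's inequality then gives $|ES_{ij}|\le C\rho$.

We can thus fix $\kappa=C\rho\ge\rho$ such that, for distinct $i,j\in T_0$,
$$\int f_j^2\,d\mu=1,\quad f_j^2\le\frac{\kappa\ell}L\le\kappa,\quad\Big|\int f_if_j\,d\mu\Big|\le\kappa,\quad\int f_i^2f_j^2\,d\mu\le\kappa^2, \tag{A.9}$$
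$$|S_{ij}|\le\kappa\quad\text{on }\mathcal E\text{ whenever }i,j\notin\mathcal X. \tag{A.10}$$

In particular, for fixed $i\in T_0$, Lemma 2 applies to $t_j=f_if_j$, $j\ne i$, with $u=\kappa$ and $\nu=e^{7L}$. Also, if a probability vector $\pi$ on $T_0$ has $\max_j\pi_j\le\kappa$, then
$$\bar f=\sum_j\pi_jf_j\quad\text{satisfies}\quad\int\bar f^{\,2}\,d\mu\le2\kappa. \tag{A.11}$$

**Step 3: variables whose variance comes from moderate values.** Put
$$\Theta=100C_0,\qquad\beta=\Theta n\kappa,\qquad a_0=\beta^{-1/2},\qquad\phi_j=f_j1\{|f_j|\le a_0\}.$$
Suppose that at least $p/4$ indices have $\int\phi_j^2\,d\mu\ge1/2$.

By Cauchy–Schwarz, the average of $\int\phi_i^2\phi_j^2\,d\mu$ over pairs of these indices is at least $1/(4n)$. Each term is at most $a_0^2$. So there are an index $i$ and a set $T\not\ni i$ with $|T|\ge pe^{-2L}$ such that
$$\int\phi_i^2\phi_j^2\,d\mu\ge\frac1{8n}\qquad(j\in T).$$

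Apply Lemma 2 to $(f_if_j)_{j\in T}$. Since $\beta\kappa\le CL$, for large $C_*$ its size condition holds and $\max_j\pi_j\le\kappa$. Pointwise,
$$\phi_i^2\phi_j^2\le2\beta^{-2}\min\{1,\beta^2f_i^2(f_j-\bar f)^2\}+2a_0^2\bar f^{\,2}.$$
Average over $\pi$ and integrate. By (A.1) and (A.11),
$$\frac1{8n}\le\frac{(6C_0+4)\kappa}\beta\le\frac1{10n},$$
which is impossible. Hence at least $p/4$ indices satisfy $\int_{\{|f_j|>a_0\}}f_j^2\,d\mu>1/2$.

**Step 4: enclosing the large values.** For each of these indices there are a sign and an integer $s\ge0$ such that, with $a=2^sa_0$,
$$\int_{\{a<\pm f_j\le2a\}}f_j^2\,d\mu\ge2^{-s-3}.$$
By (A.9), $a^2\le\kappa$ and $4^s\le C\ell$. So a set $T_1$ of at least $pe^{-L}$ indices shares one value of $s$. Changing the signs of variables, we may choose sets
$$A_j\subset\{f_j>a\},\qquad\mu(A_j)=\alpha n,\qquad\alpha=\kappa8^{-s}/32\qquad(j\in T_1).$$

Define
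$$K=\frac{\alpha^2n}{16},\qquad V=\frac{32\kappa}{\delta a^2},\qquad W=8C_0V\log M .$$
Here $M=C\,32^s\ge4$, with $C$ so large that $W/M\le K/8$. This is possible because $V/K$ is a constant multiple of $16^s$. We also have $V\le CL4^{-s}$. For small $\rho_0$ it follows that
$$W\le CL,\quad V\ge\frac{32}\delta,\quad2K\le V\le\frac{\alpha n}2,\quad\frac8\alpha\le e^L,\quad\Big\lceil\frac VK\Big\rceil\le e^L. \tag{A.12}$$

We consider families of sets $B_j\subset A_j$, indexed by $T\subset T_1$, with $\mu(B_j)\le2V$. Two types are needed.

* Type (a): all $B_j$ lie in $A_i$ for a single $i\in T_1\setminus T$.
* Type (b): each $B_j$ lies in a member of a fixed list of at most $e^{2W+3L}$ sets, each of measure at most $4W$.

A family of type (b) satisfies
$$\Pr\big(\text{at most }e^{6W+8L}\text{ of the }B_j\text{ contain }V/2\text{ or more sample points}\big)\ge\delta/2. \tag{A.13}$$
To see this, put $v=\lceil V/2\rceil$. The expected number of $v$-sets of sample positions whose points all lie in one listed set is at most
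$$e^{2W+3L}(4W)^v/v!\le e^{6W+3L}.$$
By Markov's inequality, the actual number exceeds $4/\delta$ times this bound with probability at most $\delta/4$.

Since $va^2\ge2\kappa$, Lemma 1 and (A.10) show that, on $\mathcal E$, the points of any $v$-set lie in $A_j$ for at most $2/\kappa$ indices $j\notin\mathcal X$. Adding $|\mathcal X|\le e^{7L}$ proves (A.13).

**Lemma 3.** *For a family of either type, there is a list of at most $e^{W+L}$ sets, each of measure at most $2W$, with the following property. For all but at most $e^{7W+8L}$ indices $j$, some listed set $D$ satisfies $\mu(B_j\setminus D)\le K/4$.*

*Proof.* Let $T'$ be any subfamily with at least $e^{7W+8L}$ members. We apply Lemma 2 to $T'$.

For type (a), take $t_j=f_if_j$, $u=\kappa$ and $\beta=2a^{-2}\log(4M)$. With the resulting $\pi$, put $F=\{\bar f>a/2\}$.

For type (b), take $t_j=1_{B_j}$, $u=2V$ and $\beta=2\log(4M)$, using (A.13) for the hypothesis. Put $F=\{\bar t>1/2\}$.

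In both cases $C_0\beta u\le W$, so the size condition holds and $\max_j\pi_j\le e^W/|T'|\le\kappa$. In both cases $\mu(F)\le4V\le W$, by (A.11) for type (a) and by Markov's inequality for type (b).

On $B_j\setminus F$ we have $\beta(t_j-\bar t)\ge\log(4M)$, and hence $\varphi(\beta(t_j-\bar t))\ge M$. With $g=\sum_j\pi_j1_{B_j}$, (A.1) gives
$$\int_{F^c}\min(1,Mg)\,d\mu\le W .$$
The set $D=F\cup\{g>1/M\}$ therefore satisfies
$$\mu(D)\le2W,\qquad\sum_j\pi_j\,\mu(B_j\setminus D)\le W/M\le K/8 .$$

The indices with $\mu(B_j\setminus D)\le K/4$ carry at least half of $\pi$, so there are at least $\frac12e^{-W}|T'|$ of them. Add $D$ to the list, remove these indices, and repeat. The procedure ends after at most $2e^W\log p+1\le e^{W+L}$ steps. ∎

For type (b), Lemma 3 shortens the list while losing little measure. This lets us enlarge the sets $B_j$ repeatedly without letting the list grow.

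**Step 5: enlarging the enclosed sets.** We proceed in rounds, discarding some indices in each. After $h$ rounds, each surviving $j$ will have a set $B_j\subset A_j$ with $\mu(B_j)=hK$. Each $B_j$ will lie in a member of a list of at most $e^{W+L}$ sets of measure at most $2W$. Initially all of $T_1$ survives and the $B_j$ are empty.

Suppose $hK<V$. The sets $A'_j=A_j\setminus B_j$ then have measure at least $\alpha n/2$. Choose a maximal set $Q$ of survivors whose sets $A'_j$ have pairwise intersections of measure less than $2K$. By Cauchy–Schwarz,
$$\frac{|Q|^2\alpha^2n}4\le\int\Big(\sum_{j\in Q}1_{A'_j}\Big)^2d\mu\le|Q|\alpha n+\frac{|Q|^2\alpha^2n}8 .$$
Thus $|Q|\le8/\alpha\le e^L$. Discard the indices in $Q$.

By maximality, every other survivor $j$ has an index $i\in Q$ and a set $B'_j\subset A'_j\cap A_i$ of measure $2K$. Apply Lemma 3, type (a), separately for each $i\in Q$. Discard the exceptional indices, and intersect each $B'_j$ with its listed set.

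Taking unions of old and new listed sets shows that the sets $B_j\cup B'_j$ form a family of type (b). Apply Lemma 3 again, discarding and intersecting as before. The resulting sets have measure at least $hK+2K-K/2$, and we trim them to measure $(h+1)K$. This completes the round.

After $\lceil V/K\rceil$ rounds we have $V\le\mu(B_j)\le2V$. By (A.12), at most $e^{CL}$ indices have been discarded in total. For large $C_*$, at least $|T_1|/2$ survive, and their sets form a family of type (b).

By Chebyshev's inequality, each $B_j$ contains fewer than $V/2$ sample points with probability at most $4/V\le\delta/8$. So with probability at least $1-\delta/4$, at least half of these sets contain $V/2$ or more sample points. This event must intersect the event in (A.13). Therefore
$$\tfrac14pe^{-L}\le e^{6W+8L}\le e^{CL},$$
which is false for large $C_*$. ∎

### A.4 Proof of Prop. 3

Put $t=\rho/(1+\rho)$. There are fewer than $2p$ nonempty subsets $S$ of $\{1,\dots,d\}$. By Hoeffding's inequality, all their sample means satisfy $|\bar X_S|\le t$, except with probability at most $4pe^{-nt^2/2}$.

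On this event no column is constant. Since $X_SX_{S'}=X_{S\triangle S'}$, every sample correlation has magnitude at most $(t+t^2)/(1-t^2)=\rho$. ∎

## References

1. N. Alon. Problems and results in extremal combinatorics I. *Discrete Math.* 273 (2003).
2. R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194 (2021).
3. A. Barg and G. D. Forney. Random codes: minimum distances and error exponents. *IEEE Trans. Inform. Theory* 48 (2002).
4. T. T. Cai and T. Jiang. Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. *Ann. Statist.* 39 (2011).
5. L. Carlitz and S. Uchiyama. Bounds for exponential sums. *Duke Math. J.* 24 (1957).
6. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
7. J. Fan and T. Jiang. Largest entries of sample correlation matrices from equi-correlated normal populations. *Ann. Probab.* 47 (2019).
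8. J. Fan, Q.-M. Shao and W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. arXiv:1502.04237.
9. A. Hero and B. Rajaratnam. Large scale correlation screening. *J. Amer. Statist. Assoc.* 106 (2011). arXiv:1102.1204.
10. T. Jiang. The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.* 14 (2004).
11. T. Jiang and T. Pham. Asymptotic distributions of largest Pearson correlation coefficients under dependent structures. arXiv:2304.13102.
12. T. Kailath. The innovations approach to detection and estimation theory. *Proc. IEEE* 58 (1970).
13. J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *Proc. STOC*, 2013.
14. J. Park and H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.* 199 (2024).
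15. Q.-M. Shao and W.-X. Zhou. Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices. arXiv:1402.6173.
16. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Second edition, Springer, 2021.
17. Y. Wei, B. Rajaratnam and A. O. Hero. A unified framework for correlation mining in ultra-high dimension. *IEEE Trans. Inform. Theory* 69 (2023).
18. K. Zhang. Spherical cap packing asymptotics and rank-extreme detection. arXiv:1511.06198.
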